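# Privacy of Infinitely Deep GNNs without Contractive Message Passing: A Noise Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed message passing protects the edges of a graph by adding noise in every layer of a graph neural network (GNN). The CARIBOU framework (NDSS'26) keeps the privacy budget bounded in the depth by making the layers contractive and releasing only the last one. Its analysis excludes the sum aggregation of GAP, whose Lipschitz constant grows with the degrees.

We ask what an infinitely deep network with sum aggregation reveals. The answer depends on the shape of the noise, and increasing its scale does not help. If Gaussian noise is followed by projection onto the unit ball, there are graphs on which the output reveals an edge almost with certainty. If the same Gaussian is instead conditioned to lie in the ball, the limit is purely differentially private on all graphs, with the budget of a single layer. For GAP's normalization with a residual connection, we classify all radial log-concave noise laws in all widths. Logistic noise in width one has a private limit, and every other choice leaks an edge. Even logistic noise can leak an edge at finite depth, so further layers can remove an almost total privacy loss.

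## I. Introduction

GNNs compute node embeddings by repeatedly aggregating the embeddings of neighbors, and their outputs can expose the edges of the input graph [11]. A standard defense is differential privacy (DP) through *perturbed message passing*. GAP [2] sums the neighbors' embeddings, adds Gaussian noise and normalizes the result. By composition, its Rényi budget is linear in the depth $K$.

Zheng, Li, Li and Wang [1] remove this growth. Their framework, CARIBOU, hides the intermediate embeddings and uses a Contractive Graph Layer (CGL) with Lipschitz constant $C_{\mathsf L}<1$. As $K\to\infty$, their bound tends to $(1+C_{\mathsf L})/(1-C_{\mathsf L})$ times that of one layer.

The infinitely deep network exists without contractiveness, however. Repeated noisy layers form an ergodic Markov chain, so even the last layer of GAP converges in law. This leads to our question:

*When the aggregation is not contractive, for which **noise** is the infinitely deep network private?*

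### A. Overview of the Noise Dichotomy

If each node samples from an exponential family in its aggregated input, the chain is reversible. Its limit is then an exponential mechanism, whatever the Lipschitz constant. This direction is a short combination of classical facts [7, 8, 9].

Our main results are the converses. Irreversibility alone does not imply a privacy failure, and one might expect nearly logistic noise to be nearly as private as logistic noise. We show that a suitable graph amplifies any departure from it, among log-concave laws, into an almost perfect test for one edge. The graphs are simple, undirected and unweighted, and the network has no trainable weights.

**Table I. Edge-level guarantees as $K\to\infty$.** Terms are defined in Sections II and IV.

| Layer | Aggregation | Guarantee | Source |
|---|---|---|---|
| Additive Gaussian | CGL, $C_{\mathsf L}<1$ | Rényi budget $\propto\frac{1+C_{\mathsf L}}{1-C_{\mathsf L}}$ | [1] |
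| Additive Gaussian | Sum | Upper bound diverges | [2] |
| Gibbs | Sum | Pure DP at the cost of one layer | Theorem 1 |
| Truncated Gaussian | CGL, any $C_{\mathsf L}$ | Pure DP, budget $\propto C_{\mathsf L}$ | Corollary 1 |
| Additive, width $\ge2$ | Sum | Leaks an edge | Theorem 2 |
| Additive log-concave, normalized, width 1 | Sum | Leaks an edge unless logistic | Theorem 3 |

***Contribution.***

1. Infinite-depth guarantees for every symmetric aggregation, including CGL beyond the contractive range (Section IV).
2. An attack on Gaussian perturbation at every noise scale, and a classification of the noise laws with a private limit (Sections V-A and V-B).
3. A proof that the privacy loss can be almost total at finite depth and small in the limit (Section V-C).

## II. Preliminary

### A. Message Passing Graph Neural Networks

Let $G$ be a simple undirected graph on $n$ nodes with adjacency matrix $A$. Node $u$ has a feature $X^{(0)}_u$ in the closed unit ball $\mathbb B\subset\mathbb R^d$. We call $d$ the *width*. For a residual weight $\beta\ge0$, the *bias* of $u$ is $b_u=\beta X_u^{(0)}$. Each layer draws, independently over the nodes,

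$$X^{(k+1)}_u\sim q_{h_u},\qquad h_u=(MX^{(k)})_u+b_u. \tag{1}$$

Here $h_u$ is the *field* at $u$, $(q_h)$ is a family of laws on $\mathbb B$, and $M$ is a symmetric matrix determined by $G$. Sum aggregation is $M=A$. With degree matrix $D$ and nonnegative weights $\alpha_1+\alpha_2=1$, the CGL of [1] is

$$M=C_{\mathsf L}\big(\alpha_1\hat A+\alpha_2\mathbf 1\mathbf 1^\top/n\big),\qquad \hat A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}.$$

**Definition 1 (Additive layer).** A noise vector $Z$ is *admissible* if it has a positive, continuous, radial density and $\mathbb Ee^{t|Z|}<\infty$ for some $t>0$. An *additive layer* takes $q_h$ to be the law of $\Pi(h+Z)$, where $Z$ is admissible and $\Pi$ is one of

$$\Pi_S(y)=y/|y|,\qquad \Pi_B(y)=y/\max(1,|y|).$$

GAP uses Gaussian noise, the normalization $\Pi_S$ and $\beta=0$. CARIBOU uses Gaussian noise and the projection $\Pi_B$.

### B. Differential Privacy for GNNs

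A mechanism is $(\epsilon,\delta)$-DP at the edge level if its output laws on any two graphs differing in one edge satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is $\epsilon$-DP if $\delta=0$. As in [1], only the last layer is released.

On a fixed graph the fields are bounded. For every layer in this paper, the laws $q_h$ that occur therefore dominate a common nonzero measure. By Doeblin's theorem, $X^{(K)}$ converges in total variation to the unique stationary law $\pi_G$ of (1).

**Definition 2 (Privacy in the limit).** A network is *private in the limit* if there are $\epsilon<\infty$ and $\delta<1$ such that $G\mapsto\pi_G$ is $(\epsilon,\delta)$-DP for all node sets and features. It *leaks an edge* if

$$\sup d_{\mathrm{TV}}(\pi_G,\pi_{G'})=1,$$

where the supremum is over all features and all $G,G'$ differing in one edge.

The two properties exclude each other. Any guarantee that is uniform over depths and graphs passes to the limit. So a network that leaks an edge has no such guarantee, even for depths above a graph-dependent threshold.

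## III. Private GNNs at Infinite Depth

This section is informal. The proofs do not rely on it.

### A. A Case Study on Two Cliques

Run GAP in width $d\ge2$ on two cliques of $N$ nodes. Each clique soon agrees on a direction, so its fields have length about $N$. Additive noise turns each embedding by an angle of order $1/N$. After averaging, the common direction diffuses with variance $N^{-3}$ per layer.

One edge between the cliques pulls their directions together at rate $N^{-2}$. The pull dominates, and the directions align. Without the edge they are independent. To hide the edge, each node would need angular noise of order $N^{-1/2}$, which the layers of Section IV provide.

### B. Core Idea in Width One

In width one there are no small rotations, and we use rare events. A node with many leaves, called a *hub*, stores a sign for a long time. Its flip rate responds to a small external field $t$ by a factor $e^{\pm st}$. The exponent $s$ depends on the biases of the leaves, unless the noise is essentially logistic.

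We couple a slow hub strongly to a fast hub with a larger exponent. The fast hub copies the slow one, while fields applied to the fast hub cancel out of the slow hub's flip rate. Information thus flows one way through an undirected graph. Many further hubs can then store independent samples of the slow hub without disturbing it, and their average exposes an edge attached to it.

## IV. Private GNNs with Gibbs Layers

**Definition 3 (Gibbs layer).** For $\theta>0$ and a probability measure $\nu$ on $\mathbb B$, let

$$q_h(dx)=e^{\theta\langle h,x\rangle}\nu(dx)/\mathcal Z(h).$$

There are three basic examples.

- The *truncated Gaussian layer* samples $\mathcal N(h,\sigma^2I)$ conditioned on $\mathbb B$. Here $\theta=1/\sigma^2$.
- The *von Mises–Fisher layer* takes $\nu$ uniform on the sphere.
- The *logistic layer* is the case $d=1$ of the previous one. It is also the additive layer with $\Pi_S$ and $\Pr[Z\le t]=(1+e^{-2\theta t})^{-1}$.

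Write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. All proofs are in the Appendix.

**Theorem 1 (Infinite depth at the cost of one layer).** For a Gibbs layer, the limits $\pi,\pi'$ associated with $(M,b)$ and $(M',b')$ satisfy

$$\Big|\log\frac{d\pi'}{d\pi}\Big|\le2\theta\Big(\|M-M'\|_1+2\sum_u|b_u-b'_u|\Big).$$

In particular, with sum aggregation the limit is $4\theta$-DP on all graphs. In the three examples, $4\theta$ is also the exact worst-case budget of a single layer.

**Corollary 1 (CGL with truncation).** Use CGL with the truncated Gaussian layer on graphs of minimum degree at least $D_{\min}$. For every $C_{\mathsf L}\ge0$, the limit is $\epsilon_\infty$-DP with

$$\epsilon_\infty=\frac{8C_{\mathsf L}\alpha_1}{\sigma^2(D_{\min}+1)}.$$

If $C_{\mathsf L}<1$, the $K$-layer network is $(\epsilon_\infty+8nC_{\mathsf L}^K/\sigma^2)$-DP.

This guarantee is pure, improves with depth, and has no factor $1/(1-C_{\mathsf L})$. The Rényi bound of [1] decays faster in $D_{\min}$, so neither bound dominates the other.

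## V. Privacy Analysis of Additive Layers

Throughout this section the aggregation is the sum and the layer is additive.

### A. Width at Least Two

**Theorem 2 (No additive noise suffices).** Let $d\ge2$ and $\beta\ge0$. Every additive layer leaks an edge.

More precisely, let $G$ consist of two $N$-cliques with zero features, and let $G'$ add an edge $uv$ between them. The test that reports the edge when

$$\langle X_u,X_v\rangle^2\ge1-N^{-1/2}$$

has both error probabilities $O(N^{-1/4})$. This holds in the limit and at some depth $K\le N^3$. The constant depends only on $d$ and the noise.

The test is a similarity attack in the style of [11] and reads only two embeddings. When $\beta=0$ the limit does not depend on the features, so the conclusion about the limit also covers GAP's unit-norm features.

### B. Width One

Let $F$ be the distribution function of $Z$, and put

$$\ell(h)=\log\frac{F(h)}{1-F(h)},\qquad \vartheta=\sup\{t:\mathbb Ee^{tZ}<\infty\}\in(0,\infty].$$

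The noise is logistic exactly when $\ell$ is linear.

**Theorem 3 (Rigidity of logistic noise).** Let $d=1$ and $\beta\ge1$.

(a) With $\Pi_S$, the network is private in the limit if $\ell(h+2)-\ell(h)$ is constant in $h$. Otherwise it leaks an edge. If the density is log-concave, this difference is constant only for logistic noise.

(b) If $\vartheta=\infty$, the network leaks an edge with either $\Pi_S$ or $\Pi_B$. For Gaussian noise this holds for every $\beta>0$.

Theorems 2 and 3 together give the classification.

**Corollary 2 (Noise dichotomy).** With $\Pi_S$, $\beta\ge1$ and admissible log-concave noise, the network is private in the limit if $d=1$ and the noise is logistic. In every other case it leaks an edge. Gaussian noise leaks an edge for every variance, every width, every $\beta>0$ and both maps $\Pi$.

> **Takeaway 1.** With sum aggregation and a residual connection, conditioning a Gaussian on the unit ball gives a $4/\sigma^2$-DP limit. Projecting it onto the ball gives no guarantee for any $\sigma$.

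### C. Finite Depth

**Theorem 4 (Transient leakage).** Let $d=1$, $\Pi=\Pi_S$ and $\beta\ge0$. There are $c,C>0$, depending only on the noise, with the following property. For every $K$, there are features and two graphs differing in one edge on which the laws of $X^{(K)}$ have total variation distance at least $1-Ce^{-cK}$.

For logistic noise, Theorem 1 bounds the limiting distance on these same graphs by $\tanh2\theta$. In particular, Theorem 1 cannot be made uniform over both depths and graphs.

> **Takeaway 2.** With logistic noise, an edge can be almost fully exposed at depth $K$ and protected again at greater depth.

## VI. Future Works and Discussions

*Remaining cases.* Among additive layers with sum aggregation and $\beta\ge1$, we leave one case open: $d=1$, $\Pi_B$ and $\vartheta<\infty$, as with Laplace noise. Our attacks use unbounded degrees. They do not settle bounded-degree graphs, or additive noise with CGL at large $C_{\mathsf L}$.

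*Reaching the limit.* Outside the contractive range, the Doeblin argument gives only an exponential bound on the depth needed to approach the limit. By Theorem 4, stopping early can be unsafe. A deployment would need a mixing bound or an exact sampler. We have not evaluated accuracy experimentally.

## VII. Related Works

**Convergent privacy.** Privacy amplification by iteration [3] gives bounded budgets for noisy convex optimization [4, 5]. It has been applied to contractive graph diffusions [6] and to GNNs [1]. Mixing arguments [12, 13] need no contraction, but their constants deteriorate with the diameter of the state space, which here grows with the graph.

Annamalai [14] shows that hiding the iterates of DP-SGD need not help, by designing a loss that stores the history. Theorem 4 uses the same idea of storage. In our lower bounds the update rule is fixed, and only the input graph and features are designed.

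**Reversible networks.** The stationary law of the synchronous logistic network is due to Little [7] and Peretto [8]. The privacy of Gibbs measures is due to McSherry and Talwar [9]; see also [15]. It is known that Gaussian threshold noise generally breaks detailed balance [16], and that the noise law affects long-run behavior in game dynamics [17]. The additive layer with $\Pi_S$ is a version of the vectorial-noise rule for flocking [18].

**Sensitivity out of equilibrium.** The closest work to Theorem 3 is that of Owen and Horowitz [19]. They show that irreversible kinetic schemes with separated time scales can be far more sensitive to a parameter than reversible ones. We borrow the use of separated time scales. Their transition rates are chosen freely, whereas ours must come from one given noise law on an unweighted graph. To our knowledge, Theorems 2 and 3 are the first results that determine privacy at infinite depth from the noise law.

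## VIII. Conclusion

An infinitely deep GNN can be private without being contractive. With sum aggregation, Gibbs layers achieve this at the cost of one layer, while the usual Gaussian layer fails at every noise scale. Among normalized additive layers with log-concave noise, only the logistic layer has a private limit.

## References

[1] Y. Zheng, C. Li, Z. Li, Q. Wang. Convergent privacy framework for multi-layer GNNs through contractive message passing. NDSS, 2026. arXiv:2506.22727.

[2] S. Sajadmanesh, A. S. Shamsabadi, A. Bellet, D. Gatica-Perez. GAP: Differentially private graph neural networks with aggregation perturbation. USENIX Security, 2023.

[3] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[4] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

[5] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.

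[6] R. Wei, E. Chien, P. Li. Differentially private graph diffusion with applications in personalized PageRanks. NeurIPS, 2024.

[7] W. A. Little. The existence of persistent states in the brain. Math. Biosci. 19, 1974.

[8] P. Peretto. Collective properties of neural networks: A statistical physics approach. Biol. Cybern. 50, 1984.

[9] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[10] K. Khudiakova, J. Maas, F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

[11] X. He, J. Jia, M. Backes, N. Z. Gong, Y. Zhang. Stealing links from graph neural networks. USENIX Security, 2021.

[12] B. Balle, G. Barthe, M. Gaboardi, J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.

[13] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.

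[14] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[15] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[16] A. C. C. Coolen. Statistical mechanics of recurrent neural networks I: Statics. arXiv:cond-mat/0006010, Section 2.3.

[17] L. Blume. How noise matters. Games Econ. Behav. 44, 2003.

[18] G. Grégoire, H. Chaté. Onset of collective and cohesive motion. Phys. Rev. Lett. 92, 2004.

[19] J. A. Owen, J. M. Horowitz. Size limits sensitivity in all kinetic schemes. arXiv:2112.07777.

[20] R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. Ann. Math. Statist. 31, 1960.

[21] C. Stone. On local and ratio limit theorems. Proc. Fifth Berkeley Symposium, 1967.

## Appendix

### A. Proof of Results in Section IV

**Proof of Theorem 1.** Consider the probability measure

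$$\Gamma(dX,dY)\propto\exp\big(\theta\langle Y,MX\rangle+\theta\langle b,X+Y\rangle\big)\,\nu^{\otimes n}(dX)\,\nu^{\otimes n}(dY).$$

It is symmetric in $X$ and $Y$, and the law of $Y$ given $X$ is one layer of (1). Its marginal is therefore $\pi$.

Replacing $(M,b)$ by $(M',b')$ changes the exponent by at most $\theta(\|M-M'\|_1+2\sum_u|b_u-b_u'|)$. The logarithm of the normalizing constant changes by at most the same amount. Marginalizing gives the bound. For one edge, $\|A-A'\|_1=2$.

For a single layer, $\log\mathcal Z$ is $\theta$-Lipschitz, so

$$|\log(dq_{h'}/dq_h)|\le2\theta|h-h'|. \tag{2}$$

An edge $uv$ moves two fields by at most one each, which gives the budget $4\theta$.

To see that this is exact, give $u$ and $v$ each $L$ other neighbors, and set all features to a unit vector $e$. In the three examples, $\pm e$ lie in the support of $\nu$. Hence $\log\mathcal Z((t+1)e)-\log\mathcal Z(te)\to\theta$ as $t\to\infty$. The log-likelihood ratio near $X_u^{(1)}=X_v^{(1)}=-e$ thus approaches $-4\theta$ as $L\to\infty$. ∎

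**Proof of Corollary 1.** Put $D_0=D_{\min}+1$. Adding $uv$ creates two entries of $\hat A$, each at most $1/D_0$.

Let $a=\deg u+1\ge D_0$ before the addition. Row and column $u$ contain $2(a-1)$ old nonzero off-diagonal entries, and each changes by at most $1/(2\sqrt{D_0}\,a^{3/2})$. The diagonal entry changes by at most $a^{-2}$. These changes total at most $1/\sqrt{D_0a}\le1/D_0$. The same holds for $v$, so $\|\hat A-\hat A'\|_1\le4/D_0$. Theorem 1 gives $\epsilon_\infty$.

For finite depth we use [10, Proposition 1.1]: if a probability density $p$ is $\theta$-strongly log-concave and $p'=e^{-H}p$ is a probability density with $H$ being $L$-Lipschitz, then $W_\infty(p,p')\le L/\theta$. The density $p$ may vanish outside a convex set. Thus $q_h$ and $q_{h'}$ can be coupled within distance $|h-h'|$ almost surely.

Fix the biases and let $\mathcal P$ be the Markov operator of a layer. Since $\|M\|_{\mathrm{op}}\le C_{\mathsf L}$, this coupling shows that if $\log f$ is $L$-Lipschitz in the Frobenius norm, then $\log\mathcal Pf$ is $C_{\mathsf L}L$-Lipschitz.

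Let $p_K(X,Y)$ be the $K$-step transition density. By (2), $\log p_1(\cdot,Y)$ is $2\theta\sqrt n\,C_{\mathsf L}$-Lipschitz. Hence $\log p_K(\cdot,Y)$ is $2\theta\sqrt n\,C_{\mathsf L}^K$-Lipschitz on a set of diameter $2\sqrt n$. Since $\pi_G$ is a mixture of the densities $p_K(X,\cdot)$, its log-ratio with each of them is at most $4\theta nC_{\mathsf L}^K$ in absolute value. Apply this to both graphs. ∎

### B. Proof of Results in Section V-A

**Proof of Theorem 2.** Take $N$ large. For $|a|\ge2$, $\hat a=a/|a|$ and either map $\Pi$,

$$|\Pi(a+y)-\hat a|\le\frac{4|y|}{|a|},\qquad 0\le1-\langle\Pi(a+y),\hat a\rangle\le\frac{8|y|^2}{|a|^2}. \tag{3}$$

Indeed, if $|y|\le|a|/2$, then $\Pi(a+y)$ is a unit vector within $2|y|/|a|$ of $\hat a$. Otherwise both upper bounds exceed 2.

We first work in $G'$ and consider the clique of $u$. Let $x_i$ be its current embeddings, $S=\sum_ix_i$ and $e=S/|S|$. Primes denote the next layer. The fields are

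$$h_i=S-x_i+x_v\mathbf 1_{i=u}.$$

*Step 1: the clique agrees on a direction.* By (3), there is a constant $R$ such that $|S|\ge R$ implies $\mathbb E\langle x_i',e\rangle\ge3/4$. Hoeffding's inequality then gives $\Pr[|S'|<N/2]\le e^{-N/32}$.

If $|S|<R$, the fields lie in a fixed ball. The first coordinates of the $x_i'$ are then independent and bounded, with variances bounded below. The Berry–Esseen theorem gives $\Pr[|S'|<R]\le1/2$.

So $p_k=\Pr[|S^{(k)}|<R]$ satisfies $p_{k+1}\le p_k/2+e^{-N/32}$. Consequently,

$$\Pr[|S^{(k)}|<N/2]=O(e^{-N/32})\qquad(k\ge N). \tag{4}$$

*Step 2: the drift of the direction.* Condition on a layer with $|S|\ge N/2$. Put $P=I-ee^\top$ and $\Lambda=1+\sum_i|x_i-e|\le2N+1$. By (3),

$$\mathbb E|x_i'-e|^2=O(N^{-2}),\qquad \|1-\langle S',e\rangle/N\|_{L^2}=O(N^{-2}). \tag{5}$$

Radial symmetry gives $\mathbb Ex_i'=a_ih_i$ for scalars $a_i$. By (3), $a_i|h_i|=1-O(N^{-2})$, and so $a_i=1/|S|+O(N^{-2})$. Since $\sum_iPx_i=PS=0$,

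$$\mathbb E\,PS'=Px_v/|S|+O(\Lambda N^{-2}). \tag{6}$$

The right side is $O(1/N)$. By independence and (5), the total variance of $PS'$ is also $O(1/N)$. Together with (5), this gives

$$\mathbb E|e'-e|^2\le4\,\mathbb E|S'/N-e|^2=O(N^{-3}). \tag{7}$$

Now use the identity

$$e'=\big(1-\tfrac12|e'-e|^2\big)e+PS'/N+(1-|S'|/N)Pe'.$$

We have $0\le1-|S'|/N\le1-\langle S',e\rangle/N$ and $|Pe'|\le|e'-e|$. By Cauchy–Schwarz, the last term has mean $O(N^{-7/2})$. Hence

$$\mathbb Ee'=e+\frac{Px_v}{N|S|}+O(\Lambda N^{-3}). \tag{8}$$

Moreover, (4), (5) and (7) show that, unconditionally at every layer $k>N$,

$$\mathbb E|x_i-e|=O(1/N),\qquad\mathbb E\Lambda=O(1). \tag{9}$$

*Step 3: alignment.* Let $f$ be the direction of the other clique, and let $c_k=\mathbb E\langle e,f\rangle$ at layer $k$. Given a layer, $e'$ and $f'$ are independent. We may therefore multiply (8) by its counterpart for $f$.

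Both increments are $O(N^{-2})$, so their product is $O(N^{-4})$. By (9), replacing $x_v$ by $f$ and $x_u$ by $e$ costs $O(N^{-3})$ in expectation. Using $\langle Pf,f\rangle=1-\langle e,f\rangle^2$, $|S|\le N$ and (4), we obtain

$$c_{k+1}-c_k\ge\frac2{N^2}\,\mathbb E\big[1-\langle e,f\rangle^2\big]-O(N^{-3})\qquad(k>N).$$

As $k\to\infty$, the left side tends to zero. The limiting expectation on the right is therefore $O(1/N)$. Summing over $N<k\le N^3$ and using $|c_k|\le1$ gives the same bound at some depth in that range.

By (9), it follows that $\mathbb E[1-\langle x_u,x_v\rangle^2]=O(1/N)$. By Markov's inequality, the test misses the edge with probability $O(N^{-1/2})$.

In $G$, the vectors $x_u$ and $x_v$ are independent and have rotation-invariant laws, at every depth and in the limit. Let $U$ be uniform on the sphere. The test reports an edge with probability at most $\Pr[U_1^2\ge1-N^{-1/2}]$, which is $O(N^{-1/4})$ for $d\ge2$. ∎

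### C. Proof of Results in Section V-B

Here $d=1$. We first allow arbitrary real biases, and remove this freedom in Lemma 4.

The law $q_{-h}$ is the mirror image of $q_h$, and $q_h$ increases strictly with $h$ in the stochastic order. Thus

$$\varphi_h(s)=\int e^{-sx}q_h(dx)$$

is strictly decreasing in $h$ for $s>0$.

For $b\ge0$, let $Y_b$ be the sum of independent samples from $q_{1+b}$ and $q_{1-b}$. It has positive mean and is negative with positive probability. The strictly convex function $s\mapsto\mathbb Ee^{-sY_b}$ therefore has a unique minimizer $s(b)>0$, continuous in $b$. Denote its minimum by $\varrho(b)<1$.

The first lemma is the tilting argument of Bahadur and Rao [20].

**Lemma 1.** Suppose $s=s(b)<\vartheta$. Let $\Sigma_n$ be a sum of $n$ independent copies of $Y_b$, independent of $Z$. Locally uniformly in $t$,

$$\Pr[\Sigma_n+Z<t]=\big(\chi(t)e^{st}+o(1)\big)\,\varrho(b)^n/\sqrt n.$$

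The function $\chi$ is positive. It is 2-periodic for $\Pi_S$ and constant for $\Pi_B$.

*Proof.* Tilt the law of each summand by $e^{-sy}/\varrho(b)$. The tilted summands are bounded and centered, with some variance $v>0$. The probability equals $\varrho(b)^n\,\tilde{\mathbb E}\psi(\Sigma_n)$, where $\psi(y)=e^{sy}F(t-y)$. Since $0<s<\vartheta$, the continuous function $\psi$ decays exponentially at both ends.

For such $\psi$, the local limit theorem [21] states that $\sqrt{2\pi vn}\,\tilde{\mathbb E}\psi(\Sigma_n)$ tends to

- $2\sum_{y\in2\mathbb Z}\psi(y)$, if the summands have support $\{-2,0,2\}$;
- $\int\psi$, if they are nonlattice.

These are the cases $\Pi_S$ and $\Pi_B$. Factoring out $e^{st}$ gives $\chi$. The convergence is locally uniform because the probabilities are monotone in $t$ and the limit is continuous. ∎

**Hub networks.** Fix a finite set of pairwise nonadjacent *hubs* with bias zero. Fix also a finite set of *connectors*, which are nodes adjacent only to hubs. Attach to hub $i$ a further $n_i$ leaves of bias $b_i$ and $n_i$ leaves of bias $-b_i$, where $s_i=s(b_i)<\vartheta$. We call $b_i$ the *type* of the hub.

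For a sign pattern $a$ on the hubs, let $h_w(a)$ be the field at connector $w$. Define

$$r_i(a)=\prod_{w\sim i}\varphi_{a_ih_w(a)}(s_i),\qquad \eta_i=\chi_i\,\varrho(b_i)^{n_i}/\sqrt{n_i}.$$

The product is over the connectors at $i$. The constant $\chi_i$ is the function $\chi$ for type $b_i$, evaluated at the number of these connectors.

In the stationary chain, let $\xi,\xi'$ be the hub embeddings two layers apart, and let $\omega,\omega'$ be their signs. Hub $i$ *flips* if $\omega_i'\ne\omega_i$.

**Lemma 2 (Flip rates).** As $\min_jn_j\to\infty$, for every $i$ and $a$,

$$\Pr[\omega=a,\ i\text{ flips}]=\eta_i\big(\Pr[\omega=a]\,r_i(a)+o(1)\big).$$

The probability that $i$ and another hub both flip is $o(\eta_i)$.

*Proof.* Condition on $\xi$ and on the connectors in the intermediate layer. Then $\xi_i'=\Pi(T_i)$, where the noisy fields $T_i$ are independent. Let $W_i$ be the sum of the connectors at $i$, which is bounded.

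If $|\xi_i|=1$, then $\omega_iT_i$ has the law of $\Sigma_{n_i}+Z+\omega_iW_i$. By Lemma 1,

$$\Pr[\omega_iT_i<t]=\eta_i\big(e^{s_i(t-\omega_iW_i)}+o(1)\big). \tag{10}$$

For $\Pi_B$ this holds uniformly in $|t|\le1$. For $\Pi_S$ it holds at $t=0$, because $W_i$ has the parity of the number of connectors.

Suppose all $|\xi_j|=1$. Averaging (10) over the independent connectors shows that $i$ flips with probability $\eta_i(r_i(\omega)+o(1))$. Two hubs $i,j$ both flip with probability $O(\eta_i\eta_j)$. This proves the lemma for $\Pi_S$.

For $\Pi_B$ we must discard the states with some $|\xi_j|<1$. Whatever the value of $\xi_i$, Berry–Esseen applied to the leaves gives $\Pr[|T_i|<1]=o(1)$, uniformly. Let $p_i=\Pr[|\xi_i|<1]$. Stationarity and (10) give $p_i\le O(\eta_i)+o(1)p_i$, so $p_i=O(\eta_i)$. In the same way, for fixed $\gamma\in(0,1)$,

$$\Pr[|\xi_i|<\gamma]\le\eta_i\big(O(\gamma)+o(1)\big)+o(1)p_i.$$

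If $|\xi_i|\ge\gamma$, each pair of leaves has a mean with the sign of $\xi_i$, bounded away from zero. Hub $i$ then flips with probability $o(1)$. Letting $\gamma\to0$ shows that

$$\Pr[|\xi_i|<1,\ i\text{ flips}]=o(\eta_i).$$

Finally, for $j\ne i$, the event that $|\xi_i|=1$, $|\xi_j|<1$ and $i$ flips has probability $O(\eta_ip_j)=o(\eta_i)$. ∎

**Lemma 3 (One-way coupling).** Suppose that $s([0,\bar b])\cap(0,\vartheta)$ contains a nondegenerate interval. Then there are graphs differing in one edge, with biases in $[-\bar b,\bar b]$, whose limits have total variation distance arbitrarily close to 1.

*Proof.* The function

$$\kappa(s)=\tfrac12\log\big(\varphi_0(s)/\varphi_2(s)\big)$$

is real-analytic, vanishes at zero, and is positive for $s>0$. So it is constant on no interval. We can therefore choose types $b,b'\in[0,\bar b]$ with $s(b),s(b')<\vartheta$ and

$$0<\kappa:=\kappa(s(b))<\kappa':=\kappa(s(b')).$$

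*The graphs.* Take hubs $x,z_1,\dots,z_m$ of type $b$ and a hub $y$ of type $b'$. Join $x$ to $y$ through $g$ connectors, each adjacent to just these two hubs. Join $y$ to each $z_j$ through one such connector. All of these connectors have bias zero.

Add one more node $v$ with bias $\bar b$. In $G$ it is isolated, and in $G'$ it is adjacent to $x$.

We write $x,y,z_j$ also for the signs of the hubs, and put $\zeta=\sum_jz_j$. A zero-bias connector contributes $\varphi_2(s_i)$ to $r_i$ when its two hubs agree, and $\varphi_0(s_i)$ otherwise. Up to factors independent of the signs,

$$r_y\propto e^{-\kappa'y(gx+\zeta)},\qquad r_x\propto e^{-x(g\kappa y+H)},\qquad r_{z_j}\propto e^{-\kappa z_jy}.$$

Here $H=0$ in $G$. In $G'$,

$$H=\tfrac12\log\big(\varphi_{1-\bar b}(s(b))/\varphi_{1+\bar b}(s(b))\big)>0.$$

*Separating the time scales.* Fix $m$ and $g$, and give all $z_j$ the same number of leaves. Let the numbers of leaves tend to infinity so that

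$$\eta_z/\eta_x\to0,\qquad\eta_x/\eta_y\to0.$$

The same sequence works for both graphs, since the edge changes $\eta_x$ only by a constant factor. Let $\mu$ be a limit point of the law of $\omega$.

Let $f$ depend only on the signs in a set $J$ of hubs. Stationarity gives $\mathbb E[f(\omega')-f(\omega)]=0$. Writing $a^i$ for $a$ with sign $i$ reversed, Lemma 2 yields

$$\sum_{i\in J}\eta_i\Big(\sum_a\mu(a)\,r_i(a)\big(f(a^i)-f(a)\big)+o(1)\Big)=0. \tag{11}$$

We divide by the largest $\eta_i$ with $i\in J$, for three choices of $J$.

First let $J$ contain all hubs. Only the term of $y$ survives, so $\mu\, r_y$ is invariant under reversing $y$. Hence

$$\mu(y\mid x,z)\propto e^{\kappa'y(gx+\zeta)}. \tag{12}$$

Next omit $y$ from $J$. Only the term of $x$ survives, so $\mu(x\mid z)\propto1/\mathbb E_\mu[r_x\mid x,z]$. By (12),

$$\mu(x\mid z)\propto e^{Hx}\,\frac{\cosh(g\kappa'+\kappa'x\zeta)}{\cosh(g(\kappa'-\kappa)+\kappa'x\zeta)}. \tag{13}$$

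Finally let $J=\{z_1,\dots,z_m\}$. Then (11) says that the law of $z$ is stationary for the continuous-time chain that reverses $z_j$ at rate

$$1-z_j\,\mathbb E_\mu[y\mid z]\tanh\kappa. \tag{14}$$

These rates are positive and are determined by (12) and (13). Thus the limit point $\mu$ is unique.

*Removing the feedback.* Now let $g\to\infty$ with $m$ fixed. Because $\kappa'>\kappa$, the fraction in (13) equals $e^{g\kappa}(1+o(1))$ for all $x$ and $z$. Its dependence on $z$ therefore disappears. By (12), $y=x$ with conditional probability tending to one. Hence $\mathbb E_\mu[y\mid z]\to\tanh H$ for every $z$.

The stationary law of a finite irreducible chain is continuous in its rates. By (14), the $z_j$ therefore converge to independent signs with mean $\tanh H\tanh\kappa$.

This mean is zero in $G$. In $G'$ it is a positive constant independent of $m$. Choose $m$ large, then $g$, and then the numbers of leaves. Thresholding $\zeta/m$ distinguishes the two graphs with arbitrarily small error. ∎

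**Lemma 4 (Bounded features suffice).** Given a graph with arbitrary biases, one can attach new nodes and reset the biases to lie in $[-1,1]$, while changing the limiting law of the original nodes arbitrarily little in total variation. The same modification works for two graphs with the same nodes and biases.

*Proof.* Write a node's bias as an integer $j$ plus a remainder in $[-1,1]$, and keep the remainder. Attach to the node $|j|$ new nodes of bias zero, called *anchors*. Give each anchor $L$ leaves of bias $\operatorname{sign}j$. By symmetry, suppose $j>0$.

The leaves always have nonnegative fields. By the central limit theorem, for large $L$ an anchor equals 1 two layers later with probability at least $1/3$, from any state. If it equals 1 now, its leaves have field 2, and this probability tends to one. So in stationarity the anchor equals 1 with probability tending to one.

When all anchors have their intended values, the original nodes follow their original transition kernel $\mathcal P$. Their stationary marginal $\mu_L$ thus satisfies $d_{\mathrm{TV}}(\mu_L,\mu_L\mathcal P)\to0$. Since $\mathcal P$ is a strict contraction in total variation, $\mu_L$ tends to its stationary law. For two graphs, take the larger of the two required values of $L$. ∎

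**Proof of Theorem 3(a).** For $\Pi_S$, the function $\varphi_h(s)$ is proportional to $\cosh(s-\ell(h)/2)$. Since $\ell$ is odd,

$$s(b)=\tfrac14\big(\ell(b+1)-\ell(b-1)\big).$$

The right side is even in $b$.

Suppose it is not constant, and let $c=\inf_bs(b)$. Then $\ell(h)\ge2ch-O(1)$ for $h\ge0$. Since $1-F\le e^{-\ell}$, we get $\vartheta\ge2c$. As $\vartheta>0$, it follows that $c<\vartheta$. The range of $s$ is thus a nondegenerate interval whose infimum is below $\vartheta$. Lemma 3 applies for some $\bar b$. By Lemma 4, the network leaks an edge for every $\beta\ge1$.

Suppose instead that $\ell(h+2)-\ell(h)=4\theta$ for all $h$. Then $\ell(h)=2\theta h+p(h)$ with $p$ of period 2. On states in $\{\pm1\}^n$, the field at $u$ is congruent to $\deg u+b_u$ modulo 2. The chain is therefore the logistic one with biases

$$b_u+p(\deg u+b_u)/(2\theta).$$

Monotonicity of $\ell$ gives $|p(h+1)-p(h)|\le2\theta$. An edge thus changes two of these biases by at most one each. By Theorem 1, the limit is $12\theta$-DP.

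If, in addition, the density is log-concave, then so is $1-F$. As $j\to\infty$ through the integers,

$$\log\big(1-F(h+2j)\big)+4\theta j=-\log\big(e^{-4\theta j}+e^{\ell(h)}\big)\to-\ell(h).$$

So $\ell$ is convex. Being odd, it is linear, and the noise is logistic. ∎

**Proof of Theorem 3(b).** We show that $s(b)$ is unbounded. With $Z'$ an independent copy of $Z$, write $Y_b=V_2-V_1$, where

$$V_1=1-\Pi(1+b+Z),\qquad V_2=1+\Pi(1-b+Z').$$

Both variables lie in $[0,2]$. With $\bar F=1-F$, we have $\mathbb EV_1\le2\bar F(b)$ and $\mathbb EV_2\ge\bar F(b-1)$. For $t>0$, it follows that

$$-\frac{d}{dt}\mathbb Ee^{-tY_b}=\mathbb E[Y_be^{-tY_b}]\ge e^{-2t}\bar F(b-1)-2e^{2t}\bar F(b).$$

The ratio $\bar F(b-1)/\bar F(b)$ is unbounded on $b\ge0$. Otherwise $\bar F$ would have an exponential lower bound, contradicting $\vartheta=\infty$. So for every $t$ there is a $b$ that makes the right side positive, and then $s(b)>t$. Lemmas 3 and 4 give the claim for $\beta\ge1$.

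For Gaussian noise, $\mathbb Ee^{-tY_b}$ is jointly real-analytic in $(b,t)$ and has positive second derivative in $t$. By the implicit function theorem, $s(b)$ is real-analytic. Being unbounded, it is nonconstant on $[0,\beta]$ for every $\beta>0$. Lemma 3 then applies directly with $\bar b=\beta$. ∎

### D. Proof of Results in Section V-C

**Proof of Theorem 4.**

*Drivers.* We first force a node to follow any prescribed signs $c_0,\dots,c_K$. Let $L_0$ consist of this node, called a *driver*. Let $L_j$ have $jN$ nodes for $1\le j\le K$. Join consecutive sets completely, and give the nodes of $L_j$ the feature $c_j$. The driver has one further neighbor.

As $N\to\infty$, with probability tending to one, all noise at these nodes in the first $K$ layers is smaller than $N-1-\beta$ in absolute value. On this event, whenever $L_{j+1}$ is unanimous, it determines the next value of $L_j$. By induction, $L_j$ holds $c_{j+k}$ at layer $k$ whenever $j+k\le K$.

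By attaching many drivers to a node, we can choose one of three actions in each layer:

- *hold* it at $+1$, with probability as close to one as we wish;
- *cancel* the contribution of a fixed number of held neighbors exactly, provided the number of drivers has the same parity;
- stay *idle*, contributing 0 or 1 to its field.

*The graphs.* We may assume $K\ge6$. Put $m=\lfloor K/3\rfloor-1$. The core consists of nodes $u,v,w_1,\dots,w_m$ and cliques $Q_1,\dots,Q_m$ of size $q$. All core nodes have feature zero and their own drivers. Node $w_j$ is adjacent to $u$ and to all of $Q_j$. The graph $G'$ contains the edge $uv$, and $G$ does not.

Let $\tau=2F(1)-1>0$. Every core node is held, with the following exceptions for each $j$.

1. In layer $3j$, the drivers of $u$ cancel $w_1,\dots,w_m$. Its sign then has mean 0 in $G$ and $\tau$ in $G'$.
2. In layer $3j+1$, the drivers of $w_j$ cancel $Q_j$, so its field is that sign of $u$. Its output $B_j$ has mean 0 in $G$ and $\tau^2$ in $G'$.
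3. In layer $3j+2$, the drivers of each node of $Q_j$ cancel its clique neighbors, so its field is $B_j$. Afterwards these drivers are idle.

After step 3, the sum over $Q_j$ is $q\tau B_j+o(q)$ with probability tending to one as $q\to\infty$. By the exponential tail of the noise, all of $Q_j$ then equals $B_j$ in every later layer up to $K$, again with probability tending to one.

Choose $q$, then the numbers of drivers, and then $N$, so that the total failure probability is at most $e^{-K}$. Outside the failure event, $X^{(K)}$ displays $m$ signs determined by disjoint sets of noise variables. These are independent, with mean 0 in $G$ and $\tau^2$ in $G'$. By Hoeffding's inequality, thresholding their average at $\tau^2/2$ errs with probability at most $e^{-m\tau^4/8}+e^{-K}$ in either graph. ∎
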